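# No-Regret Learning Is Easier Than Market Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Vaughan showed that a cost function based prediction market with bounded loss and stable prices is a no-regret learning algorithm, and they proposed using efficient learners to build efficient markets on large outcome spaces. We prove that no such conversion exists in general. If one-way functions exist, there is a betting language with a polynomial time learner of regret $O(n^{3/2}\sqrt T)$ on which every polynomial time cost function of unit liquidity loses more than any polynomial in $n$. This holds even for nonconvex cost functions that admit arbitrage. For $d$ explicitly listed securities we prove an unconditional separation in an oracle model. The learner has regret $\mathrm{polylog}(d)\sqrt T$, yet every market maker that makes polynomially many calls to the same oracles loses $d^{1/2-\epsilon}$, and the exponent $1/2$ is optimal. Both lower bounds extend to every learning algorithm that depends on the past only through cumulative losses. In particular, Follow the Regularized Leader, which is universal when computation is free, is not universal among efficient algorithms.

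## 1 Introduction

Suppose you want to take bets on a tournament with far too many possible results to list. You need to quote prices quickly, keep them reasonably steady, and limit how much you can lose. A colleague hands you a fast learning algorithm that does almost as well as the best result in hindsight on any sequence of bets. Is your problem solved?

There is good reason to think so. Chen and Vaughan [8] showed that a cost function based market with worst-case loss $B$ and price sensitivity $\phi$ is a learning algorithm with regret $O(\sqrt{B\phi T})$. They also showed that convex cost functions correspond exactly to Follow the Regularized Leader (FTRL) algorithms. They ended by suggesting that learners for large sets of experts could supply tractable markets, as had been attempted for permutations [7]. Since then, tractable markets have been built from convex optimization [1], constraint generation [11], integer programming [20] and range queries [18], and the passage from predictors to markets remains under study [9, 22].

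When computation is free, that passage costs almost nothing. Srebro, Sridharan and Tewari [25] showed that some regularizer achieves nearly optimal regret in every symmetric online linear problem. Gatmiry, Schneider and Jegelka [13] reduced the gap to a constant and computed such a regularizer in time exponential in the dimension. This leaves the question that matters for combinatorial markets: does an *efficient* learner imply an *efficient* market?

We show that it does not. The obstacle is path independence. A learner may use the order in which trades arrived, while the prices of a cost function depend only on the outstanding shares.

In Section 5 we give a superpolynomial separation, assuming only one-way functions. The trader who causes the loss never unwinds a position, so the market maker sees every trade the learner saw and lacks only their order.

In Section 6 we turn to the usual setting of online linear optimization, a convex set in $\mathbb R^d$ with an optimization oracle. Here we rule out black-box conversions unconditionally. A market maker who may run a near-optimal learner on any histories it likes can be forced to do essentially no better than Follow the Perturbed Leader [19], which ignores the learner.

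The closest earlier results separate online learning from other tasks. Blum [5] separated it from PAC learning, and Bun, Cohen and Desai [6] from private PAC learning. Hazan and Koren [17] and Wu [26] showed that an optimization oracle does not suffice for efficient optimal regret. In [5, 17, 26] *every* efficient online learner fails, so those results cannot distinguish learners from markets. We use devices from [5] and [26] to hide the future. The new ingredient is a way to hide the *past* from a market maker who holds all of it. The conclusion resembles the gap between algorithms and truthful mechanisms [23].

Sections 2 and 3 fix the two models, and Section 4 gives the argument common to both separations.

## 2 Prediction Markets

### 2.1 Cost Function Based Markets

A *betting language* consists of a set $X$ of securities and a set $\Omega\subseteq[-1,1]^X$ of outcomes. One share of $x$ pays $\omega(x)$ in outcome $\omega$. With this normalization, selling a security is the same as buying its complement. The *inventory* $q$ is the finitely supported vector of outstanding shares.

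A market is given by a differentiable cost function $C$. A trade $r$ costs $C(q+r)-C(q)$, and the price of $x$ is $p_x(q)=\partial C(q)/\partial q_x$. We require prices to lie in $[-1,1]$. We do not require convexity or absence of arbitrage. The worst-case loss is
$$B=\sup_{q,\;\omega\in\Omega}\big(\langle q,\omega\rangle-C(q)+C(0)\big).$$

The market is *$\phi$-stable* if $|p_x(q+te_x)-p_x(q)|\le\phi|t|$ for all $q,x,t$. This constrains only the effect of a security on its own price, so it is weaker than the condition in [8].

Replacing $C(q)$ by $\phi\,C(q/\phi)$ gives a $1$-stable market with loss $B\phi$. We therefore fix $\phi=1$ and speak of *unit liquidity*. Hanson's Logarithmic Market Scoring Rule (LMSR) [15], with $C(q)=\ln\sum_\omega e^{\langle q,\omega\rangle}$, has unit liquidity and loss at most $\ln|\Omega|$.

### 2.2 Efficient Markets

A market is *efficient* if an efficient randomized algorithm, given $x$ and an inventory $q$ with entries in $\{0,\pm1\}$, estimates $p_x(q)$ with expected error at most $1/20$. For the lower bounds, an efficient algorithm is a circuit of polynomial size in Section 5, and an algorithm with a bounded number of oracle calls in Section 6.

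This definition covers implementations that maintain data structures between trades. Since prices depend only on $q$, we can estimate them by feeding $q$ to such an implementation in alphabetical order.

## 3 No-Regret Learning

In each round $t=1,\dots,T$, a finite set of securities is announced and the learner quotes prices $p_t$ for them. It then sees a trade $r_t$ in those securities, with $\|r_t\|_1\le1$. Its *regret* is
$$\sup_{\omega\in\Omega}\sum_{t=1}^T\langle r_t,\omega-p_t\rangle .$$
As in [8], trades play the part of (negated) losses. The learner is *proper* if each quote is the restriction of a point of $\operatorname{conv}\Omega$, so that it offers no arbitrage.

We use two standard algorithms. Weighted Majority over $N$ experts has regret $O(\sqrt{T\log N})$ [12]. Online gradient descent over a convex set of Euclidean radius $R$ has regret $O(R\sqrt T)$ [28]. By the doubling trick, both bounds hold at all times simultaneously. As usual, we ignore rounding in real arithmetic.

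**Definition 1.** An *inventory rule* is a possibly randomized learner whose quotes lie in $[-1,1]$ and are computed from $t$, $T$, the announced securities, and $r_1+\dots+r_{t-1}$ alone.

FTRL with any regularizer and any schedule of learning rates fixed in advance is an inventory rule. So is Follow the Perturbed Leader.

The next lemma lets us design improper learners first. It is the constraint set reduction of Cutkosky and Orabona [10], and Appendix A gives the proof.

**Lemma 1.** *Suppose linear functions can be maximized over the restriction of $\Omega$ to any announced set. Then a learner with polynomially bounded quotes and regret $\Lambda\sqrt T$ can be turned into a proper learner with regret $2\Lambda\sqrt T+1$, using polynomially many maximizations and polynomial extra time.*

If path independence is dropped, a learner immediately gives a market maker. Suppose its regret is at most $\Lambda\sqrt T$ for all $T$. Post its quotes and charge a fee of $1/2$ on each trade of at most one share, which is the slippage that unit liquidity permits on a one-share trade. The loss is at most $\sup_T(\Lambda\sqrt T-T/2)\le\Lambda^2/2$. Our lower bounds should be compared with this figure.

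## 4 From Unpredictable Payoffs to Market Maker Loss

Both separations reduce to constructing the following object.

**Definition 2.** A *blind sequence* of length $m$ and size $D$ is a random choice of an instance, an outcome $y$, sets of securities $\emptyset=S_0\subset S_1\subset\dots\subset S_m$ with $|S_m|\le D$, and securities $x_i\in S_i\setminus S_{i-1}$. We require that $y$ takes values $\pm1$ on $S_m$, and that for every $i$ and every efficient algorithm $A$ with output in $[-1,1]$,
$$\big|\,\mathbb E\big[y(x_i)\,A(S_{i-1},\,y|_{S_{i-1}},\,x_i)\big]\big|\le 1/25 .$$
Sets are presented in alphabetical order, and $A$ may depend on $i$.

**Lemma 2.** *Suppose there is a blind sequence of length $m\ge4$ and size $D$.*

*(a) Every efficient market of unit liquidity has loss at least $2m/5$ on some instance.*

*(b) For $T\ge1200D^2$, every efficient inventory rule has expected regret at least $\sqrt{mT}/20$ on some instance and some fixed sequence of $T$ trades. (When efficiency means polynomial size, $T$ is taken to be polynomial.)*

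*Proof of (a).* For $i=1,\dots,m$, a trader buys $y(x_i)$ shares of $x_i$, and then $y(x)$ shares of every other $x\in S_i\setminus S_{i-1}$. Each purchase pays $1$ in outcome $y$ and costs at most $1$.

Just before $x_i$ is bought, the inventory is $y|_{S_{i-1}}$. Let $p$ be the price of $x_i$ at that moment. By unit liquidity the purchase costs at most $y(x_i)p+1/2$. Applying Definition 2 to the price estimate, clipped to $[-1,1]$, gives $\mathbb E[y(x_i)p]\le 1/25+1/20$. Each of these $m$ purchases therefore earns at least $2/5$ in expectation. ∎

Part (b) replaces each purchase of $x_i$ by a slightly biased random walk. Its proof is in Appendix B.

It may seem that a blind sequence cannot coexist with a good learner, since $A$ can run that learner on any ordering of any part of $S_{i-1}$. Both constructions get around this in the same way.

The securities $x_i$ sit at the leaves of a tree. Nodes carry shares of a master secret, and the shares of two siblings determine it [24]. A trader who keeps surprising the learner inside a subtree cannot avoid disclosing that subtree's share. After finishing a subtree, however, the trader buys further securities that bury the share. A learner remembers the shares it has seen. A market maker can extract only those on the current path, and these reveal nothing.

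## 5 A Separation from One-Way Functions

**Theorem 1.** *Suppose there is a one-way function secure against polynomial size circuits. Then there are betting languages $(X_n,\Omega_n)$, with securities and outcomes described by $\mathrm{poly}(n)$ bits and payoffs computable in polynomial time, that have the following properties.*

1. *We have $\ln|\Omega_n|=O(n\log n)$. Given any securities from $X_n$, all their joint payoff vectors can be listed in polynomial time.*
2. *A deterministic, proper, polynomial time learner has regret $O(n^{3/2}\sqrt T)$.*
3. *For every $c$, every efficient market of unit liquidity has loss at least $n^c$ for all large $n$.*
4. *For every $c$ there is a polynomial $T=T(n)$ such that every efficient inventory rule has worst-case expected regret at least $n^c\sqrt T$ for all large $n$.*

Thus the LMSR loses only $O(n\log n)$, arbitrage is easy to detect, and learning is easy, but no efficient cost function has polynomial loss.

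### 5.1 Cryptographic Tools

The following three tools exist if one-way functions do [16].

**Pseudorandom functions** [14]. For a uniform key $k\in\{0,1\}^n$, the function $\mathrm{PRF}_k$, with $n$-bit outputs, is indistinguishable from a random function.

**Commitments** [21]. Let $g:\{0,1\}^n\to \mathrm{GF}(2^{4n})$ be a pseudorandom generator, and regard $n$-bit strings as an additive subgroup of this field. Put
$$\mathrm{Com}(\sigma;z)=g(z)+\sigma\rho .$$
At most $2^{3n}$ values of $\rho$ allow two different messages $\sigma$ to have the same commitment. Fix any other $\rho$, and include it in the description of every security and outcome.

A commitment $c$ then determines $\sigma$, and it hides $\sigma$ computationally when $z$ is uniform. Given $z$, one can test whether $z$ *opens* $c$, meaning that $c=\mathrm{Com}(\sigma;z)$ for some $\sigma$, and if so recover $\sigma$.

**Garbled circuits** [27, 3]. Garbling a circuit $\Gamma$ with $n$ input bits produces $\tilde\Gamma$ and labels $W_i^0,W_i^1\in\{0,1\}^n$ for $i\le n$. From $\tilde\Gamma$ and $W^z=(W_i^{z_i})_i$ one can always compute $\Gamma(z)$. For every $\Gamma$ and $z$, the pair $(\tilde\Gamma,W^z)$ is indistinguishable from the output of a simulator that is given only $\Gamma(z)$ and the wiring of $\Gamma$. In particular, the simulator does not see the constants built into $\Gamma$.

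### 5.2 The Betting Language

Securities come in *books*. A book is specified by a seed $s\in\{0,1\}^n$, a depth $2\le L\le n$, and a string $z_0\in\{0,1\}^n$. Its identifier is $\mathrm{id}=(L,\mathrm{Com}(s;z_0))$, which determines $s$ and $L$. All random choices below are drawn from $\mathrm{PRF}_s$, on separate inputs.

Take the complete $n$-ary tree of depth $L$, with its leaves ordered from left to right. The children of node $a$ are $a1,\dots,an$. A node is *inner* if it is neither the root $\emptyset$ nor a leaf. Let $\mathbb F$ be the smallest field of characteristic $2$ with at least $n^L$ elements, and identify the leaves with distinct elements of $\mathbb F$. Fix an $\mathbb F_2$-linear map $\lambda:\mathbb F\to\mathbb F_2$ with $\lambda(1)=1$.

Choose a random master key $k_\emptyset$ and set $k_{aj}=\mathrm{PRF}_{k_a}(j)$. The sign $y_u\in\{\pm1\}$ of a leaf $u$ is given by the first bit of $k_u$. For each non-leaf $a$, choose a random $\mu_a\in\mathrm{GF}(2^n)$ and define the *shares*
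$$\sigma_{aj}=k_\emptyset+j\,\mu_a ,$$
where $1,\dots,n$ are read as distinct nonzero field elements. The shares of two siblings determine $k_\emptyset$.

For each inner node $a$, generate the following.

- A random $z_a\in\{0,1\}^n$, the polynomial $f_a(t)=\sum_{i=1}^n z_{a,i}t^{i-1}$ over $\mathbb F$, and the commitment $c_a=\mathrm{Com}(\sigma_a;z_a)$.
- A garbling $\tilde\Gamma_a$, with labels $W_i^0,W_i^1$, of the circuit that on input $z$ returns $\bot$ if $z$ opens $c_a$ and returns $k_a$ otherwise.
- The vector $\Delta_a\in\mathbb F_2^{n^2}\subseteq\mathbb F^{n^2}$ whose $i$th block of $n$ coordinates is $W_i^0+W_i^1$.
- A polynomial $G_a(t)=\sum_{i=1}^nG_{a,i}t^{i-1}$. Each coefficient $G_{a,i}\in\mathbb F^{n^2}$ is uniform subject to the condition that $\lambda$, applied coordinatewise to its $i$th block, gives $W_i^0$.

For a leaf $u$ below $a$ and any $\beta\in\mathbb F$, define the *tag*
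$$\tau_a(u,\beta)=\big(\beta,\;G_a(u)+\beta\Delta_a,\;c_a,\;\tilde\Gamma_a\big).$$
The tag is *fresh* if $\beta=f_a(u)$. The affine form of its second entry is familiar from message authentication in secure computation [4].

**Lemma 3.** *Let $a$ be an inner node.*

*(i) From tags of $a$ at $n$ distinct leaves, with arbitrary values of $\beta$, one can efficiently compute either $k_a$ or $\sigma_a$, and know which.*

*(ii) The list of fresh tags of $a$ can be sampled given only $z_a$, $c_a$, $\tilde\Gamma_a$ and $W^{z_a}$.*

*(iii) The list of all tags of $a$ can be sampled given only $c_a$ and $k_a$.*

*In (ii) and (iii), the random choices are taken to be truly random.*

*Proof.* For (i), let $f$ be the polynomial of degree less than $n$ that takes the given values $\beta$ at the given leaves. Write its coefficients as $f_1,\dots,f_n$ and put $z_i=\lambda(f_i)$. The tags contain $n$ values of $G_a+f\Delta_a$, so interpolation yields each $G_{a,i}+f_i\Delta_a$. Applying $\lambda$ to the $i$th block gives
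$$W_i^0+z_i(W_i^0+W_i^1)=W_i^{z_i}.$$
Now evaluate $\tilde\Gamma_a$. Either it returns $k_a$, or $z$ opens $c_a$ and reveals $\sigma_a$.

For (ii), the fresh tags contain the values of $f_a$ and of $G_a+f_a\Delta_a$. Given all the labels, the coefficients $G_{a,i}+z_{a,i}\Delta_a$ are independent. Each is uniform subject to $\lambda$ mapping its $i$th block to $W_i^{z_{a,i}}$.

For (iii), garble the circuit and sample $G_a$. Neither step uses $z_a$. ∎

A security of the book is given by a leaf $u$ and one value of $\beta$ for each inner ancestor of $u$. Its description consists of $\mathrm{id}$, the leaf $u$, the corresponding $L-1$ tags, and the keys of all left siblings of $u$ and of its ancestors. As in Blum's construction [5], these keys reveal $y_{u'}$ for all $u'<u$. The set $X_n$ consists of the securities of all books.

For each book, and each $j$ that is a leaf or $\infty$, there is an outcome $\omega_{\mathrm{id},j}$. On a security of that book at leaf $u$ it pays
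$$y_u\ \text{ if }u<j,\qquad -y_u\ \text{ if }u=j,\qquad 0\ \text{ if }u>j .$$
It pays $0$ on all other books. We also include the outcome that pays $0$ everywhere.

*Proof of Theorem 1, part 1.* There are at most $n2^{2n}(n^n+1)+1$ outcomes. Given a set of securities, treat each book separately and let $u^*$ be its largest leaf present. All $y_u$ with $u<u^*$ can be computed. The outcomes with $j<u^*$ therefore have computable payoff vectors, which depend only on the position of $j$ among the leaves present. The outcomes with $j\ge u^*$ give exactly two vectors. Both pay $y_u$ for $u<u^*$, and they pay opposite signs at $u^*$. ∎

### 5.3 The Learner

First consider a single book, and process announced securities one at a time. The learner collects keys by the rule below and ignores the sibling keys in the descriptions. When a leaf first appears, call it *covered* if the learner holds the key of one of its ancestors, and *uncovered* otherwise. This status never changes.

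As soon as an inner node has $n$ uncovered leaves below it, the learner applies Lemma 3(i) to their tags. If it ever holds the shares of two siblings, it computes $k_\emptyset$.

**Lemma 4.** *On any sequence of securities from one book, at most $n^2L$ leaves are uncovered.*

*Proof.* Consider the moment just before the last uncovered leaf appears. The learner does not yet hold $k_\emptyset$. An inner node with more than $n$ uncovered leaves must have yielded its share, since its key would have covered all later leaves below it. Hence every node has at most one child with more than $n$ uncovered leaves.

By induction, a node of height $\ell$ has at most $n+(\ell-1)n(n-1)$ uncovered leaves. Adding the last leaf gives at most $n^2L$. ∎

*Proof of Theorem 1, part 2.* Regret is linear in the trades, so covered and uncovered leaves can be treated separately.

All securities at one leaf have the same payoff. On the uncovered leaves we run gradient descent over $[-1,1]^{n^2L}$, assigning coordinates in order of appearance. This has regret $O(\sqrt{n^2LT})$.

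On a covered leaf the learner knows $y_u$, and hence the payoff of every outcome of the book. We run Weighted Majority over these $n^L+1$ outcomes, with regret $O(\sqrt{TL\log n})$. Outcomes whose index $j$ lies between two consecutive observed leaves have equal weights, so this takes polynomial time.

To combine books, run Weighted Majority over all $2^{O(n)}$ strings of the length of an identifier. The expert for a string uses the learner above on securities with that identifier and quotes $0$ elsewhere. All identifiers not yet seen behave identically, so this too takes polynomial time. It adds $O(\sqrt{nT})$ to the regret.

The total is $O(n^{3/2}\sqrt T)$. Part 1 and Lemma 1 make the learner proper. ∎

### 5.4 A Blind Sequence

Fix a constant $L$ and choose $s$ and $z_0$ uniformly. Let $y=\omega_{\mathrm{id},\infty}$ and $m=n^L$, and let $u$ be the $i$th leaf.

- Let $x_i$ be the security at $u$ all of whose tags are fresh.
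- Let $S_{i-1}$ consist of all securities at leaves $u'<u$ whose tags are fresh *at every common inner ancestor of $u'$ and $u$*.

Finally, let $S_m$ be the whole book. As $u$ moves right, its common ancestors with a fixed $u'<u$ become fewer. The sets are therefore nested, and $x_i\in S_i\setminus S_{i-1}$. Their size is at most $D=(2n^L)^L$, which is polynomial in $n$.

**Lemma 5.** *For every polynomial bound on circuit size, this sequence is blind for all large $n$.*

*Proof.* Fix $u$. Call a node *current* if it is an ancestor of $u$, and *finished* if all its leaves precede $u$. The input of $A$ is an efficiently computable function of

- the identifier,
- the keys of finished nodes,
- all tags of finished inner nodes, and
- the fresh tags of current inner nodes.

We modify the joint distribution of these data and $y_u$ in five steps.

1. Replace $\mathrm{Com}(s;z_0)$ by $\mathrm{Com}(0;z_0)$. This is undetectable because $z_0$ is used nowhere else.
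2. The seed $s$ now serves only as a key, so replace $\mathrm{PRF}_s$ by a random function.
3. For each finished inner node $a$, replace $c_a$ by $\mathrm{Com}(0;z_a)$, also inside the circuit that is garbled. By Lemma 3(iii), $z_a$ enters the data only through $c_a$, so this is undetectable.
4. For each current inner node $a$, replace $(\tilde\Gamma_a,W^{z_a})$ by a simulation with output $\bot$. By Lemma 3(ii) no other labels are needed, so this is undetectable too.
5. Only shares of current nodes now remain. Each involves a different $\mu_a$, so they are uniform and independent of $k_\emptyset$. The keys of current nodes now serve only to derive the keys of their children. Going down from the root, replace each of the corresponding pseudorandom functions by a random function.

At the end, $k_u$ is uniform and independent of the input of $A$, so the correlation in Definition 2 is zero. There were polynomially many replacements, each changing it negligibly. Security against circuits makes the bound uniform in $u$. ∎

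Parts 3 and 4 of Theorem 1 follow from Lemmas 2 and 5, taking an integer $L>\max(2c,1)$ and $T=1200D^2$.

## 6 A Separation for Explicitly Listed Securities

In Section 5 the descriptions of securities carry information. We now show that the phenomenon does not depend on this. Let $X=\{1,\dots,d\}$, with all securities announced in every round.

An instance is a convex set $\Omega\subseteq[-1,1]^d$ together with two stateless oracles. The oracle $\mathrm{OPT}(w)$ returns the maximizer of $\langle w,\cdot\rangle$ over $\Omega$ of least Euclidean norm. The oracle $\mathrm{HINT}$ is a subroutine of the learner. The market maker may call both, so it can run the learner on any history. Its computation is otherwise unrestricted.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$. For all large $d$ and every $s$ with $(\ln d)^2\le s\le d^{\epsilon}$, there is a family of instances with the following properties.*

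1. *One proper learner, using $\mathrm{poly}(d,T)$ time and oracle calls, has regret $(\ln d)^{O(1/\epsilon)}\sqrt{sT}$ on every instance.*
2. *Every market of unit liquidity whose prices can be estimated with $e^{s/2}$ oracle calls has loss at least $d^{1/2-\epsilon}$ on some instance.*
3. *For $T\ge1200d^2$, every inventory rule that makes at most $e^{s/2}$ oracle calls per round has worst-case expected regret at least $d^{1/4-\epsilon/2}\sqrt T$.*

At $s=(\ln d)^2$, the learner's regret is $\mathrm{polylog}(d)\sqrt T$ and the market maker is allowed superpolynomially many calls.

### 6.1 The Instances

Take a complete $b$-ary tree of depth $L$, and set
$$\delta=\frac1{18(L+1)^4b},\qquad \Theta=\sqrt{3s/\delta},\qquad R=\frac{\Theta}{\sqrt{2\delta}},\qquad c_\ell=3(\ell+1).$$
We choose $b=\lceil(\ln d)^{4/\epsilon}\rceil$, and let $L$ be the largest integer with $s(b/\delta)^L\le d$.

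For large $d$ we have $18(L+2)^4\le(\ln d)^4\le b^\epsilon$. Maximality of $L$ then gives $d<s\,b^{(2+\epsilon)(L+1)}$. Hence the number of leaves $m=b^L$ satisfies
$$400\,d^{1/2-\epsilon}\le m\le d. \tag{1}$$

Each coordinate independently walks down from the root. At a non-leaf node it moves to each child with probability $\delta/b$, and otherwise it stops. Let $U_a$ be the set of coordinates that visit $a$. Draw $y\in\{\pm1\}^d$ uniformly, and let $y_a$ equal $y$ on $U_a$ and $0$ elsewhere. Define
$$P_a=\{x\text{ supported on }U_a:\ \|x\|_\infty\le1,\ \|x\|_2\le\Theta\}.$$

Each node $a$ of height $\ell$ has an ordered list of convex sets, called its *pieces*.

1. First comes the *start piece* $c_\ell P_a$.
2. If $a$ is not a leaf, next come the *middle pieces*
$$P_a+\sum_{i<j}y_{ai}+\Pi+\sum_{i>j}c_{\ell-1}P_{ai},$$
for each index $j=1,\dots,b$ and each piece $\Pi$ of $aj$, in order.
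3. Last comes the *end piece* $\{y_a\}$.

Start pieces play the role of the comparison sets of Wu [26], who also places each level on a sparse random subset of the level above. The end pieces and the extra summand $P_a$ are what allow us to hide finished subtrees as well.

Unfolding the recursion, a piece of the root is of middle type along a path, and then of start or end type at one terminal node. There are therefore at most $4m$ pieces.

Each piece is a *center*, which is a sum of vectors $y_a$ with disjoint supports, plus a sum of scaled sets $P_a$. By induction, for a piece of a node of height $\ell$ this sum of sets has $\ell_\infty$ radius at most $c_\ell$. Its Euclidean radius is at most
$$L(1+c_L\sqrt b)\Theta+c_L\Theta\le(L+1)c_L\sqrt b\,\Theta=R .$$

Write $h_A(w)=\max_{x\in A}\langle w,x\rangle$ for the *value* of a set $A$ at $w$. The *best* piece of a node at $w$ is the first one of maximum value. Let $K$ be the convex hull of the pieces of the root, and let
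$$\Omega=K\cap[-1,1]^d .$$
Note that $y\in\Omega$.

Encode the walks and $y$ as a vector $I$ of fixed length over a finite field with more than $b$ elements. Define shares $\sigma_{aj}=I+j\mu_a$, with the $\mu_a$ independent and uniform. The oracle $\mathrm{HINT}(w)$ returns the center of the best piece of the root. It also returns $\sigma_a$ for every non-root node $a$ at which that piece is of middle type.

### 6.2 The Learner

*Proof of Theorem 2, part 1.* The learner keeps a set $Z$ of centers, initially $\{0\}$, and works in epochs. Within an epoch it quotes the sum of the outputs of Weighted Majority over $Z$ and gradient descent over the Euclidean ball of radius $R$. After $t$ rounds of the epoch, with total trade $q$, its gain $\sum\langle r,p\rangle$ is at least
$$\max_{z\in Z}\langle q,z\rangle+R\|q\|_2-O(R\sqrt t). \tag{2}$$
Here we used $\log|Z|=O(R^2)$.

After each round the learner calls $\mathrm{HINT}(q)$. If the returned center lies in $Z$, the first two terms of (2) add up to at least $h_K(q)\ge h_\Omega(q)$, and the epoch continues. Otherwise the learner adds the center to $Z$ and begins a new epoch. One round adds at most $R+2$ to the regret, so an epoch of length $t$ has regret $O(R\sqrt t)$.

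If the learner ever holds the shares of two siblings, it recovers $I$, puts all centers into $Z$, and begins a final epoch. Until then, the nodes whose shares it holds form a path descending from the root. Every piece encountered so far terminates at the root, at a child of the root, or at a child of a node on this path. There are at most $2(bL+1)$ such pieces.

Hence there are $O(bL)$ epochs. By Cauchy–Schwarz, the total regret is
$$O(R\sqrt{bLT})=(\ln d)^{O(1/\epsilon)}\sqrt{sT}.$$
Lemma 1, applied with $\mathrm{OPT}$, makes the learner proper. ∎

### 6.3 A Blind Sequence

Let $u$ be the $i$th leaf, and call $u$ and its ancestors *current*. The siblings of current nodes are called *left* or *right* according to which side of the path they lie on. Let $S_{i-1}$ be the union of $U_a$ over the left siblings $a$, and let $x_i=\min U_u$. Let $S_m=\{1,\dots,d\}$. These sets are nested.

The *view* $V$ consists of

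- the sets $U_a$ for the current nodes and their siblings,
- the signs $y|_{S_{i-1}}$, and
- the shares of the current nodes.

These shares involve distinct $\mu_a$, so they are independent of the walks and of $y$. Given $V$, the walks below each sibling and the signs outside $S_{i-1}$ therefore keep their original independent distributions.

**Lemma 6.** *For each of the two oracles there is a function of $V$ and $w$ with the following property. For every fixed $V$ and $w$, it equals the oracle's answer to $w$ except with conditional probability at most $\eta=7me^{-s}$.*

The proof is in Appendix C. The main point is that every middle piece of a sibling is beaten by a mixture of that sibling's start and end pieces, even when all its signs are known.

*Proof of Theorem 2, parts 2 and 3.* Let $A$ make at most $e^{s/2}$ calls. Run it with the functions of Lemma 6 in place of the oracles. Its queries and its output then depend only on $V$ and its coins, so the output is uncorrelated with $y(x_i)$.

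By a union bound over these queries, the true run differs with probability at most $e^{s/2}\eta$. The true correlation is thus at most $14me^{-s/2}=o(1)$, where we count it as zero when $U_u$ is empty.

A given leaf has $U_u=\emptyset$ with probability at most $\exp(-d(\delta/b)^L)\le e^{-s}$. Conditioning on no leaf being empty therefore changes the correlation by $o(1)$. This gives a blind sequence of length $m$ and size $d$. Lemma 2 and (1) complete the proof. ∎

The separation also holds for centrally symmetric sets. Replace $\Omega$ by $\operatorname{conv}(\Omega\cup-\Omega)$ and keep the same oracles. Optimization takes two calls, two copies of the learner can be combined by Weighted Majority, and the blind sequence is unchanged. For symmetric sets, a regularizer within a constant factor of the optimal regret exists [13]. Part 3 shows that FTRL with such a regularizer cannot be implemented efficiently, even with a good learner at hand.

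### 6.4 The Exponent Is Optimal

The matching upper bound comes from Follow the Perturbed Leader [19], written as a smoothed potential as in [2].

**Theorem 3.** *Suppose a compact set $\Omega\subseteq[-1,1]^d$ has a learner with regret at most $\Lambda\sqrt T$. Then it has a convex, arbitrage-free market of unit liquidity and loss at most $\Lambda\sqrt d$, whose prices can be estimated with $O(1)$ calls to $\mathrm{OPT}$.*

*Proof.* Let $\xi$ be uniform on $[-1,1]^d$ and put $C(q)=\mathbb E\,h_\Omega(q+\xi)$. The price vector is $\mathbb E\,\mathrm{OPT}(q+\xi)$, and each price can be estimated from $400$ samples. Changing one entry of $q$ by $t$ changes the law of $q+\xi$ by at most $|t|/2$ in total variation. This gives unit liquidity.

By Jensen's inequality $C\ge h_\Omega$, so the loss is at most $C(0)$. By convexity $C(0)\le\mathbb E\,h_\Omega(\zeta)$, where $\zeta$ is uniform on $\{\pm1\}^d$. This is the expected regret of any learner on the trades $\zeta_1e_1,\dots,\zeta_de_d$, so it is at most $\Lambda\sqrt d$. ∎

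## 7 Discussion

The correspondence between markets and learners preserves efficiency in only one direction. A designer who starts from a good learner must either use its internal structure, such as an efficiently computable regularizer, or give up path independence. The second option is always available at the cost of a fee, as Section 3 shows. Path independence is usually adopted as an economic axiom [1], and our results show that it can carry a superpolynomial price.

The results have limits. Theorem 1 assumes that traders present securities from $X_n$, and we have not shown that membership in $X_n$ can be tested efficiently. Theorem 2 needs no such assumption, but it holds relative to oracles. It remains open whether the separation for explicitly listed securities follows from a standard cryptographic assumption, and whether it occurs for a betting language already in use, such as bets on rankings.

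## References

[1] J. Abernethy, Y. Chen, and J. W. Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 2013.

[2] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[3] M. Bellare, V. T. Hoang, and P. Rogaway. Foundations of garbled circuits. *CCS*, 2012.

[4] R. Bendlin, I. Damgård, C. Orlandi, and S. Zakarias. Semi-homomorphic encryption and multiparty computation. *EUROCRYPT*, 2011.

[5] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 1994.

[6] M. Bun, A. Cohen, and R. Desai. Private PAC learning may be harder than online learning. arXiv:2402.11119, 2024.

[7] Y. Chen, L. Fortnow, N. Lambert, D. M. Pennock, and J. Wortman. Complexity of combinatorial market makers. *EC*, 2008.

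[8] Y. Chen and J. W. Vaughan. A new understanding of prediction markets via no-regret learning. *EC*, 2010. arXiv:1003.0034.

[9] P. Cotton. Non-convex market makers: Coherence without convexity, friction, and parallel composition. arXiv:2611.00502, 2026.

[10] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.

[11] M. Dudík, S. Lahaie, and D. M. Pennock. A tractable combinatorial market maker using constraint generation. *EC*, 2012.

[12] Y. Freund and R. E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

[13] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

[14] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.

[15] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 2003.

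[16] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 1999.

[17] E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

[18] P. S. Hossain, X. Wang, and F.-Y. Yu. Designing automated market makers for combinatorial securities: A geometric viewpoint. arXiv:2411.08972, 2024.

[19] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[20] C. Kroer, M. Dudík, S. Lahaie, and S. Balakrishnan. Arbitrage-free combinatorial market making via integer programming. *EC*, 2016.

[21] M. Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 1991.

[22] E. Nueve, B. Nguyen, R. Frongillo, and B. Waggoner. Adaptive liquidity in prediction markets via online learning. arXiv:2605.09599, 2026.

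[23] C. Papadimitriou, M. Schapira, and Y. Singer. On the hardness of being truthful. *FOCS*, 2008.

[24] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[25] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[26] C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

[27] A. C. Yao. How to generate and exchange secrets. *FOCS*, 1986.

[28] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A: Proof of Lemma 1

Let $p$ be the quote of the given learner, and let $\Omega_t$ be the restriction of $\operatorname{conv}\Omega$ to the announced set. Consider the zero-sum game with payoff $\langle g,p-x\rangle$, where $\|g\|_1\le1$ and $x\in\Omega_t$.

Run Weighted Majority over the signed coordinates against best responses [12]. After polynomially many steps this gives $g$ and $x$ with
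$$\|p-x\|_\infty\le\langle g,p-\omega\rangle+1/T\qquad\text{for all }\omega\in\Omega_t .$$

Quote $x$. When the trade $r$ arrives, pass $r'=(r-g)/2$ to the given learner, noting that $\|r'\|_1\le1$. For every $\omega$,
$$\langle r,\omega-x\rangle\le\langle r,\omega-p\rangle+\|p-x\|_\infty\le2\langle r',\omega-p\rangle+1/T .$$
Summing over rounds proves the lemma. ∎

## Appendix B: Proof of Lemma 2(b)

Let $\kappa=\lfloor\sqrt{T/(3m)}\rfloor$ and $\gamma=1/(2\kappa)$. The assumptions give $\kappa\ge20D/m\ge20$. We use $m$ phases, and announce in each round only the security to be traded. Phase $i$ begins with inventory $20\kappa\,y|_{S_{i-1}}$ and has two parts.

In the first part there are $\kappa^2$ trades $\pm e_{x_i}$, whose signs are independent with mean $\gamma\,y(x_i)$. In the second part, unit trades bring the position in each $x\in S_i\setminus S_{i-1}$ to $20\kappa\,y(x)$.

Pad the phase with zero trades to length exactly $2\kappa^2+20\kappa|S_i\setminus S_{i-1}|$. Its starting time is then determined by $i$ and $|S_{i-1}|$. The total length is at most $2m\kappa^2+20\kappa D\le3m\kappa^2\le T$, and we pad the remaining rounds as well.

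**The first part.** A round with quote $p$ has expected regret $\gamma(1-\mathbb E[y(x_i)p])$ against $y$. If the earlier signs of this phase were fair coins, $p$ would be the output of an algorithm as in Definition 2.

The relative entropy of one biased sign from a fair one is at most $\gamma^2$. By Pinsker's inequality, the two distributions of signs are within total variation distance $\gamma\kappa/\sqrt2=1/(2\sqrt2)$. Hence
$$\mathbb E[y(x_i)p]\le\frac1{25}+\frac1{\sqrt2}<\frac34 .$$
The first part therefore contributes at least $\gamma\kappa^2/4=\kappa/8$.

**The second part.** A trade in the direction of $y$ has nonnegative regret, and any other trade has regret at least $-2$. Let $J$ be $y(x_i)$ times the position in $x_i$ after the first part. The number of trades against $y$ is
$$(J-20\kappa)_+\le \frac{J^2}{80\kappa}.$$
Since $\mathbb EJ^2\le\kappa^2+\gamma^2\kappa^4=5\kappa^2/4$, the second part contributes at least $-\kappa/32$.

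The expected regret is therefore at least $3m\kappa/32\ge\sqrt{mT}/20$, where we used $\kappa\ge\frac{20}{21}\sqrt{T/(3m)}$. The trades do not depend on the quotes, so some fixed instance and sequence attain this bound. ∎

## Appendix C: Proof of Lemma 6

We use twice the following standard fact. If two convex bodies have a common interior point, then the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained.

Fix $V$ and $w$. For a node $a$ that is current or a sibling, write $N_a=h_{P_a}(w)$. The fact gives a decomposition $w|_{U_a}=w'+v$, determined by $V$ and $w$, with
$$N_a=\|w'\|_1+\Theta\|v\|_2,\qquad\|v\|_\infty\le\|v\|_2/\Theta. \tag{3}$$
For the second property, note that if $v\ne0$ then the maximizer in $P_a$ must equal $\Theta v/\|v\|_2$, and its entries are at most $1$ in absolute value.

**Step 1: The best piece of a sibling is not a middle piece.** Let $a$ be a left or right sibling of height $\ell\ge1$, and condition on $y$ as well. If $w|_{U_a}=0$, all pieces tie and the start piece is best. Otherwise $N_a>0$.

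Let $U^*=\bigcup_iU_{ai}$. This set contains each coordinate of $U_a$ independently with probability $\delta$. By (3) and the Chernoff bound,
$$\|v|_{U^*}\|_2^2\le2\delta\|v\|_2^2$$
except with probability $e^{-\delta\Theta^2/3}=e^{-s}$.

A middle piece has the form $P_a+z+M$, where $z$ is its center. The set $M$ is supported on $U^*$, with $\ell_\infty$ radius at most $c_{\ell-1}$ and Euclidean radius at most $R$. Hence
$$h_M(w)\le c_{\ell-1}\|w'\|_1+R\sqrt{2\delta}\,\|v\|_2\le c_{\ell-1}N_a .$$

The center $z$ retains each coordinate of $y_a$ independently with some probability $\alpha\le\delta$, which depends only on the position of the piece in the list. By Hoeffding's inequality, except with probability $e^{-2\Theta^2}\le e^{-s}$,
$$\langle w,z\rangle-\alpha\langle w,y_a\rangle\le\|w'\|_1+\Theta\|v\|_2=N_a .$$

Since $c_{\ell-1}+2=c_\ell-1$ and $\alpha c_\ell<1$, the value of the piece is at most
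$$\alpha\langle w,y_a\rangle+(c_\ell-1)N_a\;<\;\alpha\langle w,y_a\rangle+(1-\alpha)\,c_\ell N_a .$$
The right side is a weighted average of the values of the end and start pieces. So the middle piece is not best.

**Step 2: Unknown signs contribute little.** Let $E\subseteq U_a$ be a set determined by $V$ and disjoint from $S_{i-1}$. By (3) and Hoeffding's inequality, $\sum_{x\in E}w_xy_x\le N_a$ except with probability $e^{-\Theta^2/2}\le e^{-s}$. We apply this in two ways.

First take $E=U_a$, where $a$ is a right sibling or the leaf $u$. Together with Step 1, this shows that the best piece of $a$ is its start piece.

Next take $E=U_a\setminus\bigcup_iU_{ai}$, where $a$ is a current non-leaf node. This gives
$$\langle w,y_a\rangle\le N_a+\sum_i\langle w,y_{ai}\rangle. \tag{4}$$

Steps 1 and 2 exclude at most $4m+3bL\le7m$ events. All their conclusions therefore hold except with probability $\eta$.

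**Step 3: The oracle HINT.** Let $a$ be a current non-leaf node with current child $aj$, and let $H_i$ be the value of the best piece of $ai$. For $i>j$ this is the value of the start piece. So the best middle piece of $a$ with index $j$ has value
$$N_a+\sum_{i<j}\langle w,y_{ai}\rangle+\sum_{i\ge j}H_i .$$

A middle piece with a larger index uses some piece of each child $ai$ with $i\ge j$, so its value is no greater. By (4), neither is the value of the end piece. All of these come later in the list. The best piece of $a$ is therefore its start piece or a middle piece with index at most $j$. In the latter case it contains the best piece of the corresponding child.

It follows that the best piece of the root lies in the family $\mathcal F$ of pieces that

- are of middle type only at current nodes, and
- terminate in the start piece of a current node, or in the start or end piece of a left sibling.

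The view determines every piece in $\mathcal F$, along with its center and the shares returned with it. Selecting the first piece of maximum value in $\mathcal F$ thus reproduces $\mathrm{HINT}(w)$ except with probability $\eta$. On the same event, $h_K(w)=h_{K'}(w)$, where $K'$ is the convex hull of the pieces in $\mathcal F$.

**Step 4: The oracle OPT.** The set $\Omega'=K'\cap[-1,1]^d\subseteq\Omega$ is determined by $V$. The origin is interior to $K'$, because $K'$ contains the start piece of the root. Hence there is a vector $g$, determined by $V$ and $w$, with
$$h_{\Omega'}(w)=\|g\|_1+h_{K'}(w-g).$$
Apply Step 3 to the fixed vector $w-g$. Except with probability $\eta$,
$$h_\Omega(w)\le\|g\|_1+h_K(w-g)=h_{\Omega'}(w)\le h_\Omega(w). \tag{5}$$

It remains to deal with ties. For $t>0$, let $x_t$ maximize $\langle w,x\rangle-t\|x\|_2^2/2$ over $\Omega'$. Equivalently, $x_t$ maximizes the linear function $\langle w-tx_t,\cdot\rangle$ over $\Omega'$.

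Apply (5) to the fixed vector $w-tx_t$. Except with probability $\eta$, the point $x_t$ maximizes this linear function over $\Omega$ too. In that case it is also the maximizer of the regularized objective over $\Omega$.

As $t\to0$, the regularized maximizers over a compact convex set converge to the maximizer of $\langle w,\cdot\rangle$ of least norm. If the limits for $\Omega$ and $\Omega'$ differ, then the regularized maximizers differ for all small $t$. By Fatou's lemma, this has probability at most $\eta$. The maximizer of least norm over $\Omega'$ therefore reproduces $\mathrm{OPT}(w)$ except with probability $\eta$. ∎
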